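# WHEN DO THE OPTIMAL BASE-STOCK LEVELS OF A CAPACITATED INVENTORY MODEL DETERMINE THE DEMAND DISTRIBUTION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inverse problem for the periodic-review inventory model with limited production capacity, continuous i.i.d. demands and a known discount factor $\alpha$. The optimal base-stock level is given for every capacity and every unit production cost. The demand distribution and the convex one-period cost are both unknown. We assume polynomially bounded costs, demand moments of matching order, and a shortage cost that is either superlinear or eventually linear. The levels then determine the demand distribution, except possibly when the cost is quadratic to the left of its minimum. For quadratic cost, they determine it among the densities with finite variance if and only if the polylogarithm $\sum_n\alpha^nn^{-s}$ has no zero with $\operatorname{Re}s>1$. This condition holds for $\alpha\le0.92$ and fails for all $\alpha$ sufficiently close to one. Finite third moments always suffice.

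**1. Introduction.** Federgruen and Zipkin [4] treat a single item with backorders, production capacity $b$, unit production cost $c$, convex one-period cost $G$ and discount factor $\alpha$. They prove that it is optimal to produce toward a critical number $y^*(b,c)$, as far as capacity permits, and that this number is monotone in $b$. In contrast to the average-cost case [3], capacity need not exceed mean demand. The function $y^*$ is therefore defined for every $b>0$.

We ask how much of the model can be read from this function. Without a capacity limit, $y^*$ minimizes $(1-\alpha)cy+G(y)$, so for given $G$ it does not depend on demand at all. With a limit, an observer who knows only $\alpha$ and $y^*$ can usually recover the entire demand distribution. We prove the following, under the assumptions of [4].

(i) Suppose the shortage cost is superlinear or eventually linear. Then $y^*$ determines $G'$ to the left of the minimum of $G$. Unless $G$ is quadratic there, $y^*$ also determines the demand distribution (Theorem 5).

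(ii) Suppose $G$ is quadratic and $\rho\ge2$. Then $y^*$ determines the demand among the densities with a finite moment of order $\rho$ if and only if
$$L(s)=\sum_{n\ge1}\alpha^nn^{-s}$$
has no zero with $\operatorname{Re}s>\rho-1$ (Corollary 1). Three moments always suffice. Two suffice for $\alpha\le0.92$, but not for $\alpha$ near one (Theorem 1).

(iii) For quadratic $G$, no open interval of capacities can be omitted from the data, not even one below the mean demand (Theorem 4).

We know of no earlier treatment of this question. Inverse inventory problems have been studied with costs as the unknown (Olivares, Terwiesch and Cassorla [12]) and with censored sales as the data (Chen, Jin and Qin [2]). We use the shortfall representation of Tayur [14] and the identity of Spitzer [13]. Glasserman [5] shows that, for light-tailed demand and service levels tending to one, base-stock levels reveal a root of an equation involving the demand's moment generating function. Our data include no such limit, and our demands may have heavy tails. The closest uniqueness theorem is that of Kwaśnicki [9], which settled a conjecture of Chaumont and Doney [1]. In the present terms, it recovers demand from the whole shortfall distribution for all discount factors. Here $\alpha$ is fixed, and in the quadratic case only the mean shortfall is visible.

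The idea that the zeros of a Dirichlet series can govern a characterization problem is Linnik's; see [7]. Zeros of approximations to the zeta function in $\operatorname{Re}s>1$ were first studied as a route to the Riemann hypothesis, by Turán [16] for partial sums and by Wiener and Wintner [17] for the Abel means $L$. Montgomery [10] showed that the partial sums do have such zeros. We claim no novelty for the corresponding fact about $L$, but include a short proof.

We leave open the case of shortage costs that are asymptotically but not exactly linear. We also do not locate the smallest $\alpha$ for which $L$ vanishes in $\operatorname{Re}s>1$.

§2 fixes the notation and expresses the observable quantities through sample means of demand. §3 concerns the zeros of $L$. §4 proves uniqueness when there are no zeros, and §5 turns a zero into a family of indistinguishable demands. §6 treats general, unknown cost functions.

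**2. Notation and assumptions.**

$\alpha$ = discount factor, $0<\alpha<1$, fixed throughout.

$D$ = demand in one period, nonnegative, with density $f$.

$D^{(n)}$ = sum of $n$ independent copies of $D$, and $\bar D_n=D^{(n)}/n$.

$S_n=D^{(n)}-nb$, with $S_0=0$.

$M_b=\max\{S_n:0\le n\le\tau\}$, where $\tau$ is independent of the demands and $\Pr\{\tau=t\}=(1-\alpha)\alpha^t$, $t\ge0$.

$G(y)$ = expected holding and shortage cost in a period whose stock after production is $y$.

$y^0$ = smallest minimizer of $G$.

$p=-\lim_{y\to-\infty}G'(y)$, so that $0<p\le\infty$.

$\mathcal D_\rho$ = the distributions on $[0,\infty)$ with a density and a finite moment of real order $\rho$.

ASSUMPTION 1. $G$ is nonnegative, convex and $C^1$, and $G(y)\to\infty$ as $|y|\to\infty$.

ASSUMPTION 2. For some positive integer $\rho$, $G(y)=O(|y|^\rho)$ and $ED^\rho<\infty$.

ASSUMPTION 3. Either $p=\infty$, or $G$ is affine on some half-line $(-\infty,y_1]$.

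Assumptions 1 and 2 come from [4]. Assumption 3 is used only in §6. It covers polynomial costs and the usual linear cost $hE(y-D)^++pE(D-y)^+$.

Summation by parts shows that, up to a term independent of the policy, the model with data $(G,c)$ has the same discounted cost as the model with one-period cost $g(y)=G(y)+(1-\alpha)cy$ and free production. When $0\le c<p/(1-\alpha)$, the function $g$ plus a constant satisfies Assumption 1. By [4, Theorem 5] there is then an optimal modified base-stock policy. We write $y^*(b,c)$ for its critical number; it does not matter how ties are broken. The *table* of a model is the function $y^*$ on the domain $b>0$, $0\le c<p/(1-\alpha)$. (For finite $p$ this range of $c$ is wider than the one in [4].)

For integers $j\ge-1$ define a finite measure
$$\Phi_j=\sum_{n\ge1}\alpha^nn^{j-1}\operatorname{law}(\bar D_n).$$
For $j\ge0$ put
$$K_j(b)=\int_{x>b}(x-b)^j\,\Phi_j(dx).$$
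Differentiating $j+1$ times shows that the curve $K_j$, on $b>0$, carries the same information as $\Phi_j$.

As in [4, §5], let $\beta=E\alpha^T$, where $T$ is the time a base-stock policy takes to return to its critical number. This quantity does not depend on $G$.

LEMMA 1. (a) $EG'(y^*(b,c)-M_b)=-(1-\alpha)c$.

(b) *$M_b$ is compound Poisson, with Lévy measure*
$$\Pi_b(dw)=\sum_{n\ge1}\frac{\alpha^n}{n}\Pr\{S_n\in dw\},\qquad w>0.$$

(c) $K_0(b)=\log[(1-\beta)/(1-\alpha)]$, $K_1(b)=EM_b$, *and* $K_2(b)=\operatorname{Var}M_b$ *when* $ED^2<\infty$.

PROOF. Start a base-stock policy at its critical number $y$. The stock after production in period $t$ is $y-W_t$, where $W_0=0$ and $W_{t+1}=(W_t+D_t-b)^+$. Since $W_t$ is distributed as $\max_{n\le t}S_n$, the discounted cost is $Eg(y-M_b)/(1-\alpha)$. By [4, Theorem 7], an optimal critical number minimizes the cycle cost, which is $1-\beta$ times this expression. This gives (a).

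Part (b) is Spitzer's identity [13]. It implies $K_j(b)=\int w^j\,\Pi_b(dw)$. Hence $K_1$ and $K_2$ are the first two cumulants of $M_b$. Finally, $e^{-K_0(b)}=\Pr\{W_\tau=0\}=(1-\alpha)/(1-\beta)$. ∎

In particular, for $G(y)=k(y-y^0)^2$,
$$y^*(b,c)=y^0-\frac{(1-\alpha)c}{2k}+K_1(b).\tag{1}$$
When also $c=0$, the optimal cost from the best initial stock is $kK_2(b)/(1-\alpha)$. Thus $K_0$ describes the cycles for any cost function, while $K_1$ and $K_2$ describe the optimal level and the optimal cost in the quadratic case.

**3. Zeros of the polylogarithm.** In this section we collect what we need about the entire function $L$. We use repeatedly that
$$\vartheta=\sum_{n\ge2}n^{-7/4}\le 2^{-7/4}+3^{-7/4}+\int_{7/2}^\infty x^{-7/4}dx<0.97.$$

THEOREM 1. (a) *For every $\alpha$, $|L(s)|\ge\alpha(1-\vartheta)$ when $\operatorname{Re}s\ge7/4$.*

(b) *If $\alpha\le0.92$, then $L$ has no zero with $\operatorname{Re}s\ge1$.*

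(c) *For all $\alpha$ sufficiently close to one, $L$ has a zero with $\operatorname{Re}s>1$.*

(d) *For each $\epsilon>0$ and all $\alpha$ sufficiently close to one, $L$ has no zero with $\operatorname{Re}s\ge1+\epsilon$.*

PROOF. (a) is the triangle inequality.

(b) We have
$$(1-\alpha2^{-s})\frac{L(s)}\alpha=1+\sum_{n\ge3,\ n\text{ odd}}\alpha^{n-1}n^{-s}-\sum_{m\ge1}(\alpha^m-\alpha^{2m-1})(2m)^{-s}.$$
For $\operatorname{Re}s\ge1$ the two sums together have modulus at most
$$\alpha^{-1}\log(1+\alpha)-\tfrac12\log(1-\alpha)-1.$$
This bound is convex in $\alpha$, tends to zero as $\alpha\downarrow0$, and is less than $0.98$ at $\alpha=0.92$.

(c) We use Bohr's method of twisting, together with a change of the twist at large primes, as in [6] and [10]. Write $\alpha=e^{-1/N}$. For a completely multiplicative function $a$ with $|a|=1$, let $L_a(s)=\sum a(n)\alpha^nn^{-s}$. By Kronecker's theorem, $L_a$ is a locally uniform limit of vertical translates of $L$. By Hurwitz's theorem, it therefore suffices to find an $L_a$ with a zero in $\operatorname{Re}s>1$.

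Let $a_0(2)=i$, let $a_0(q)=-1$ for odd primes $q$, and put
$$B(y)=\sum_m\frac{a_0(m)}me^{-m/y}=\int_0^\infty e^{-t}\sum_{m\le yt}\frac{a_0(m)}m\,dt.$$
The prime number theorem with its classical error term [11, Chapter 6] gives $\sum_{m\le x}\lambda(m)/m=O(\log^{-2}x)$ for Liouville's function $\lambda$. The same bound holds for $a_0$, which is the Dirichlet convolution of $\lambda$ with a bounded function supported on the powers of two. Hence $B(N)=O(\log^{-2}N)$.

Now change $a_0$ only at the primes $q\in(N,2N]$, choosing $a_t(q)$ so that $a_t(q)B(N/q)=e^{it}|B(N/q)|$. (Take $a_t(q)=e^{it}$ if $B(N/q)=0$.) An integer $n\le N^2$ has at most one such prime factor, counted with multiplicity. Larger integers contribute $O(Ne^{-N})$. Thus, uniformly in $t$,
$$L_{a_t}(1)=B(N)+\sum_q\frac{a_t(q)+1}{q}B(N/q)+O(Ne^{-N})=e^{it}X+Y+O(\log^{-2}N),$$
where $X=\sum_q|B(N/q)|/q$ and $Y=\sum_qB(N/q)/q$. By the prime number theorem,
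$$(X-|Y|)\log N\to\int_1^2|B(1/v)|\frac{dv}v-\left|\int_1^2B(1/v)\frac{dv}v\right|.$$
This limit is positive. Otherwise $B(1/v)$, a power series in $e^{-v}$, would have constant argument on $[1,2]$. That is impossible, because its first two coefficients are $1$ and $i/2$.

For large $N$, the loop $t\mapsto L_{a_t}(1)$, $0\le t\le2\pi$, therefore avoids zero and winds once around it. The loop $t\mapsto L_{a_t}(2)$ lies in the disc $|w-\alpha|<\alpha$, so it has winding number zero. Hence $L_{a_t}(s)=0$ for some $t$ and some $s\in(1,2)$.

(d) On $\operatorname{Re}s\ge1+\epsilon$, $L$ converges uniformly to $\zeta$ as $\alpha\uparrow1$, and $|\zeta(s)|\ge1/\zeta(1+\epsilon)$. ∎

**4. Uniqueness in the absence of zeros.** In this section we show that $\Phi_j$ determines the demand when $L$ has no zeros in the appropriate half-plane. Throughout, $j\ge-1$.

Let $\varphi_1,\varphi_2$ be the Laplace transforms of two demand distributions with means at most $m$, and let $u=\varphi_1-\varphi_2$. The difference of the two measures $\Phi_j$ has Laplace transform
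$$\sum_n\alpha^nn^jA_n(s)u(s/n),\qquad A_n(s)=\frac1n\sum_{k=0}^{n-1}\varphi_1(s/n)^k\varphi_2(s/n)^{n-1-k}.\tag{2}$$
By Jensen's inequality,
$$A_1=1,\qquad e^{-ms}\le A_n(s)\le1.\tag{3}$$
Near $s=0$, the expression (2) is thus close to
$$P_ju(s)=\sum_n\alpha^nn^ju(s/n).$$
The polylogarithm enters because $P_j$ multiplies $s^z$ by $L(z-j)$.

For $\gamma>0$, let $\mathcal E_\gamma$ be the Banach space of continuous functions on $(0,1]$ with finite norm $\sup s^{-\gamma}|u(s)|$.

LEMMA 2. (a) *If $\gamma\ge j+7/4$, then $P_j$ is invertible on $\mathcal E_\gamma$.*

(b) *Let $\rho>0$, and suppose $L$ has no zero with $\operatorname{Re}s>\rho-j$. If $u\in\mathcal E_\rho$, $u(s)=o(s^\rho)$ as $s\downarrow0$, and $P_ju=0$, then $u=0$.*

PROOF. (a) The operator $\alpha^{-1}P_j-I$ has norm at most $\vartheta$.

(b) For $\operatorname{Re}z<\rho$ let $U(z)=\int_0^1u(s)s^{-z-1}ds$. Transforming the equation $P_ju=0$ gives
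$$L(z-j)U(z)=V(z),\qquad V(z)=\sum_n\alpha^nn^j\int_1^nu(s/n)s^{-z-1}ds.$$
The function $V$ is entire, and it is bounded on $\operatorname{Re}z\ge-1$. So $U$ extends meromorphically to the plane. By hypothesis it has no pole with $\operatorname{Re}z>\rho$. It has none with $\operatorname{Re}z=\rho$ either, since $u(s)=o(s^\rho)$ implies $(\rho-x)U(x+iy)\to0$ as $x\uparrow\rho$. Thus $U$ is entire.

By its definition, $U$ is bounded on $\operatorname{Re}z\le0$. By Theorem 1(a), it is bounded on $\operatorname{Re}z\ge j+2$. Take $z_0$ in the remaining strip, and let $z_1=j+2+i\operatorname{Im}z_0$. The unit disc about $z_0$ lies in the disc of radius $j+3$ about $z_1$.

On the larger disc, $\log(\Lambda/|L(z-j)|)$ is nonnegative and superharmonic, where $\Lambda=L(-1-j)$. Its mean over the unit disc is therefore at most $(j+3)^2\log(\Lambda/|L(z_1-j)|)$, which is bounded independently of $z_0$. Since $\log|U|=\log|V|-\log|L(\cdot-j)|$ is subharmonic, $|U(z_0)|$ is bounded as well.

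By Liouville's theorem $U$ is constant. It tends to zero along the negative real axis, so $U=0$ and $u=0$. ∎

LEMMA 3. *Let $u$ be the Laplace transform of a finite signed measure on $[0,\infty)$ with a finite absolute moment of order $\rho\ge\max(1,j+1)$. Suppose that $\sum_n\alpha^nn^jA_n(s)u(s/n)=0$ for all $s>0$, where the $A_n$ satisfy (3). Then:*

(a) *$u(s)=o(s^\rho)$ as $s\downarrow0$;*

(b) *$u=0$ if $u(s)=O(s^{j+7/4})$ as $s\downarrow0$;*

(c) *$u=0$ if $L$ has no zero with $\operatorname{Re}s>\rho-j$.*

PROOF. (a) We have $u(s)=\sum_{0\le k\le\rho}c_ks^k+o(s^\rho)$. Suppose $c_k$ is the first nonzero coefficient. Dividing the equation by $s^k$ and letting $s\downarrow0$ gives $c_kL(k-j)=0$. This is impossible, since $L$ is positive on the real line.

(b) Since $u$ is bounded, $C=\sup_{s>0}s^{-j-7/4}|u(s)|$ is finite. The equation gives $|u(s)|\le\sum_{n\ge2}n^j|u(s/n)|$. Hence $C\le\vartheta C$, and $C=0$.

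(c) By (3) and (a),
$$P_ju(s)=\sum_n\alpha^nn^j(1-A_n(s))u(s/n)=O(s^{\rho+1}).$$
Since $\rho+1\ge j+2$, Lemma 2(a) provides $u_0\in\mathcal E_{\rho+1}$ with $P_ju_0=P_ju$. Lemma 2(b), applied to $u-u_0$, gives $u=u_0$ on $(0,1]$. Now apply (b). ∎

THEOREM 2. *Let $\rho\ge\max(1,j+1)$, and suppose $L$ has no zero with $\operatorname{Re}s>\rho-j$. Then two distributions in $\mathcal D_\rho$ with the same $\Phi_j$ are equal.*

PROOF. Apply Lemma 3(c) to (2). ∎

**5. Demand distributions that cannot be distinguished.** In this section we prove the converse, for $j\ge0$. A zero of $L$ yields an oscillating tail that $\Phi_j$ does not register to leading order. We add this tail to a Pareto density and remove the remaining discrepancy by the implicit function theorem.

Fix numbers $\gamma,\kappa$ with
$$1<\gamma<\kappa<\gamma+1,\qquad\kappa\ge j+2,\tag{4}$$
and let $f_0(x)=\gamma(1+x)^{-1-\gamma}$. We regard $\Phi_j$ as a map on densities, possibly signed:
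$$\Phi_j(f)(x)=\sum_n\alpha^nn^jf^{*n}(nx).$$

Let $\mathcal B_\theta$ be the Banach space of continuous functions on $[0,\infty)$ with finite norm $\|u\|_\theta=\sup(1+x)^{1+\theta}|u(x)|$. For $\gamma<\theta\le\gamma+1$, let $\mathcal A_\theta$ be the Banach space of continuous functions with finite norm
$$[u]_\theta=\|u\|_\gamma+\sup_{0\le t\le x/2}\frac{(1+x)^{1+\theta}|u(x-t)-u(x)|}{1+t}.$$
Then $f_0\in\mathcal A_\theta$, and $\mathcal B_\theta$ embeds continuously in $\mathcal A_\theta$. A superscript $0$ denotes the subspace of functions with integral zero.

LEMMA 4. *For $d$ in a neighborhood of zero in $\mathcal A^0_\kappa$,*
$$\Phi_j(f_0+d)-\Phi_j(f_0)=Qd+R(d),\qquad Qd(x)=\sum_n\alpha^nn^{j+1}d(nx),$$
*where $R$ is a $C^1$ map into $\mathcal B_\kappa$. The left side has integral zero.*

PROOF. Define
$$\Gamma(u,v)(x)=\int_0^{x/2}[u(x-t)-u(x)]v(t)\,dt-u(x)\int_{x/2}^\infty v(t)\,dt.$$
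Splitting the convolution at $x/2$ gives
$$u*v=u\int v+v\int u+\Gamma(u,v)+\Gamma(v,u).\tag{5}$$
Because $\gamma>1$, we have $\int(1+t)|v(t)|dt\le C\|v\|_\gamma$ and $2\gamma>\theta$. Hence
$$\|\Gamma(u,v)\|_\theta\le C[u]_\theta\|v\|_\gamma.\tag{6}$$
It follows that $[u*v]_\theta\le C([u]_\theta\|v\|_\gamma+\|u\|_\gamma[v]_\theta)$. After a rescaling of its norm, $\mathcal A_\theta$ is thus a Banach algebra under convolution.

Among $n$ nonnegative numbers with sum $x$, one is at least $x/n$. This gives $\|f_0^{*n}\|_\gamma\le n^{2+\gamma}\|f_0\|_\gamma$. Taking $n$th roots in
$$[f_0^{*2n}]_\theta\le2C[f_0^{*n}]_\theta\|f_0^{*n}\|_\gamma$$
shows that the spectral radius of $f_0$ in $\mathcal A_\theta$ is at most one. Choose $\delta>0$ with $\alpha(1+2\delta)<1$. By the binomial theorem, $[(f_0+d)^{*n}]_\kappa\le C(1+2\delta)^n$ for all $d$ in a small ball, complex $d$ included.

For $n\ge2$ let $q_n=\sum_{k=0}^{n-1}f_0^{*k}*(f_0+d)^{*(n-1-k)}$. Then $\int q_n=n$ and $[q_n]_\kappa\le Cn(1+2\delta)^n$. By (5),
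$$(f_0+d)^{*n}-f_0^{*n}=d*q_n=nd+\Gamma(d,q_n)+\Gamma(q_n,d).$$
So the stated decomposition holds with
$$R(d)(x)=\sum_{n\ge2}\alpha^nn^j\,[\Gamma(d,q_n)+\Gamma(q_n,d)](nx).$$
The dilations $u\mapsto u(n\,\cdot)$ do not increase $\|u\|_\kappa$. By (6), $R$ is a series of continuous polynomial maps into $\mathcal B_\kappa$ that converges uniformly on a complex ball. It is therefore analytic. The last assertion holds because $\int(f_0+d)^{*n}=1$. ∎

Since $Q$ is bounded on $\mathcal B_\kappa$, the map $r\mapsto\Phi_j(f_0+r)-\Phi_j(f_0)$ is $C^1$ from a neighborhood of zero in $\mathcal B_\kappa^0$ into $\mathcal B^0_\kappa$.

LEMMA 5. *The derivative of this map at zero is an isomorphism of $\mathcal B_\kappa^0$.*

PROOF. The derivative is $\alpha(I+\mathcal N)$, where
$$\mathcal Nr(x)=\sum_{n\ge2}\alpha^{n-1}n^{j+1}(k_n*r)(nx),\qquad k_n=f_0^{*(n-1)}.$$
By (5) and (6), the series converges in operator norm. Fix $n$, and let $r\in\mathcal B^0_\kappa$ with $\|r\|_\kappa\le1$. Since $\int r=0$,
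$$(k_n*r)(x)=\int_0^{x/2}r(x-t)k_n(t)\,dt+\Gamma(k_n,r)(x).$$
As $x\to\infty$, the first term has modulus at most $(1+o(1))x^{-1-\kappa}$, by dominated convergence. The second is $O(x^{-2-\gamma})=o(x^{-1-\kappa})$, by (6) with $\theta=\gamma+1$. Both estimates are uniform in $r$. On bounded intervals the functions $k_n*r$ are uniformly bounded and equicontinuous.

Use a continuous cutoff at a large value of $x$ in finitely many terms of the series. This writes $\mathcal N$, viewed as a map into $\mathcal B_\kappa$, as a compact operator plus an operator of norm at most
$$\sum_{n\ge2}n^{j-\kappa}+\epsilon\le\zeta(2)-1+\epsilon<1.$$
For $0\le t\le1$, the operator $I+t\mathcal N$ is thus a compact perturbation of one that is bounded below. It has closed range and a finite-dimensional kernel. The index is constant along a continuous path of such operators [8, Chapter IV, §5]. So $I+\mathcal N$ is Fredholm of index zero on $\mathcal B_\kappa^0$.

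It remains to prove injectivity. If $(I+\mathcal N)r=0$, the Laplace transform of $r$ satisfies the equation of Lemma 3 with $A_n(s)=\varphi_0(s/n)^{n-1}$, where $\varphi_0$ is the transform of $f_0$. Moreover, $r$ has a finite absolute moment of order $j+7/4<\kappa$. Parts (a) and (b) of that lemma give $r=0$. ∎

THEOREM 3. *Let $j\ge0$. Suppose $L(s_0)=0$ with $\operatorname{Re}s_0>1$, and put $\gamma=j+\operatorname{Re}s_0$. Then for all small real $\epsilon$ there are distinct continuous probability densities $f_\epsilon$ with $f_0/2\le f_\epsilon\le2f_0$ and $\Phi_j(f_\epsilon)=\Phi_j(f_0)$.*

PROOF. By Theorem 1(a), (4) holds with $\kappa=j+2$. Put $z=j+s_0$. Choose a continuous function $e$ with $\int e=0$ and $e(x)=\operatorname{Re}x^{-1-z}$ for $x\ge1$. Then $e\in\mathcal A_\kappa^0$, but $e\notin\mathcal B_\kappa$. For $x\ge1$,
$$Qe(x)=\operatorname{Re}\,[x^{-1-z}L(s_0)]=0,$$
so $Qe\in\mathcal B_\kappa$. By Lemma 4,
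$$(\epsilon,r)\mapsto\Phi_j(f_0+\epsilon e+r)-\Phi_j(f_0)$$
is a $C^1$ map from a neighborhood of zero in $\mathbb R\times\mathcal B_\kappa^0$ into $\mathcal B^0_\kappa$.

By Lemma 5 and the implicit function theorem, this map vanishes along a curve $r(\epsilon)$ with $\|r(\epsilon)\|_\kappa\to0$ as $\epsilon\to0$. Let $f_\epsilon=f_0+\epsilon e+r(\epsilon)$. It has integral one. It satisfies the stated bounds for small $\epsilon$, since $\|f_\epsilon-f_0\|_\gamma\to0$. The $f_\epsilon$ are distinct because $e\notin\mathcal B_\kappa$. ∎

COROLLARY 1. *Let $j\in\{0,1,2\}$ and $\rho\ge j+1$. The curve $K_j$ determines the demand distribution within $\mathcal D_\rho$ if and only if $L$ has no zero with $\operatorname{Re}s>\rho-j$. In particular, for quadratic $G$ and $\rho\ge2$, the curve $b\mapsto y^*(b,c)$ at any one value of $c$ does so if and only if $L$ has no zero with $\operatorname{Re}s>\rho-1$.*

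PROOF. Combine Theorems 2 and 3, noting that $f_\epsilon$ has all moments of order less than $\gamma$. The last statement follows from (1). ∎

For $j=1$, the densities of Theorem 3 share their first two moments, by Lemma 3(a). They therefore remain indistinguishable when $G(y)=E(y-D)^2$. Their tail index lies between $2$ and $11/4$, and by Theorem 1(d) it approaches $2$ as $\alpha\uparrow1$.

The same lemmas show that the data contain no redundant range of capacities.

THEOREM 4. *Let $G$ be quadratic, let $\rho\ge2$, and let $\mathcal I\subset(0,\infty)$ be a nonempty open interval. For every $\alpha$ there are two distinct distributions in $\mathcal D_\rho$, with a common mean, whose tables agree for all $b\notin\mathcal I$.*

PROOF. Take $j=1$, $\gamma=\rho+1$ and $\kappa=\gamma+1/2$. Let $\omega\ne0$ be continuous, with compact support in $\mathcal I$ and $\int\omega=\int x\omega=0$. By Lemma 5 and the inverse function theorem, for small $\epsilon\ne0$ there is a probability density $f_0+r$, with $r\in\mathcal B^0_\kappa$, such that
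$$\Phi_1(f_0+r)=\Phi_1(f_0)+\epsilon\omega.$$
The first moment of $\Phi_1$ is $\alpha ED/(1-\alpha)$, so the means agree. The curve $K_1$ changes by $\epsilon\int(x-b)^+\omega(x)dx$, which vanishes for $b\notin\mathcal I$. ∎

Taking $\mathcal I$ below the common mean $1/\rho$, we see that the capacities $b<ED$, which are admitted in [4] but not in [3], carry information that the others do not.

**6. General cost functions.** In this section both $G$ and $D$ are unknown, and we show that quadratic costs are the only obstruction. A *model* is a pair $(G,D)$ satisfying Assumptions 1–3.

We use Titchmarsh's convolution theorem [15] in the following form. If two locally finite signed measures on $[0,\infty)$ have a convolution that vanishes on $[0,\epsilon)$, and zero belongs to the support of one of them, then the other vanishes on $[0,\epsilon)$.

THEOREM 5. *Suppose the models $(G_1,D_1)$ and $(G_2,D_2)$ have the same table.*

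(a) *The two cost functions have the same smallest minimizer $y^0$, and $G_1'=G_2'$ on $(-\infty,y^0]$.*

(b) *$D_1$ and $D_2$ have the same distribution, unless all three of the following hold:*

- *$G_1$ is quadratic on $(-\infty,y^0]$;*
- *at least one of the demands has an infinite third moment;*
- *$L$ has a zero with $\operatorname{Re}s>1$.*

*Conversely, if $L$ has such a zero and $G$ is quadratic, then a continuum of demand densities with finite variance have the same table.*

PROOF. The converse follows from Theorem 3 and (1). Below, an index $i=1,2$ refers to the two models.

(a) Let $h_i(y)=EG_i'(y-M_b^i)$, a nondecreasing function of $y$. Suppose $h_1(y)<\min\{h_2(y),0\}$ for some $y$. Choose $c$ so that $-(1-\alpha)c$ lies strictly between these two numbers. Lemma 1(a) then gives both $y^*(b,c)>y$ and $y^*(b,c)<y$, a contradiction. By symmetry, $\min(h_1,0)=\min(h_2,0)$.

As $b\to\infty$, $M_b^i\downarrow0$, so $\min(G_1',0)=\min(G_2',0)$. This proves (a).

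Put $\psi(x)=-G_1'(y^0-x)$ for $x\ge0$. Since $h_i\le0$ on $(-\infty,y^0]$, we have also shown that
$$E\psi(x+M_b^1)=E\psi(x+M_b^2),\qquad x\ge0,\ b>0.\tag{7}$$

(b) We consider the two cases of Assumption 3.

(A) *$p<\infty$.* Let $y_1$ be the largest point with $G_1'(y_1)=-p$, and let $\epsilon=y^0-y_1>0$. The function $t\mapsto G_1'(y_1+t)+p$ vanishes for $t\le0$ and is positive for $t>0$. By (7), its convolutions with the laws of $M_b^1$ and $M_b^2$ agree on $[0,\epsilon)$. Titchmarsh's theorem shows that these laws agree on $[0,\epsilon)$.

A compound Poisson law $\mu$ with Lévy measure $\Pi$ has an atom at zero and satisfies $w\mu(dw)=(w\Pi)*\mu$. A second application of the theorem therefore gives $\Pi_b^1=\Pi_b^2$ on $(0,\epsilon)$, for every $b$.

Let $\omega$ be continuous, with compact support in $(0,\infty)$. As $w\downarrow0$,
$$\frac1w\int\omega(b)\,\Pi_b(0,w]\,db=\sum_n\frac{\alpha^n}{nw}\,E\int_{\bar D_n-w/n}^{\bar D_n}\omega(b)\,db\ \longrightarrow\ \int\omega\,d\Phi_{-1}.$$
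So the two models have the same $\Phi_{-1}$. Theorem 2, with $j=-1$ and $\rho=1$, applies by Theorem 1(a). The demand distributions are equal.

(B) *$p=\infty$.* Let $\rho$ be the smaller of the two integers in Assumption 2. Then $\rho\ge2$, and both $M_b^i$ have finite moments of order $\rho$. Also $\psi(x)\uparrow\infty$ and, by convexity, $\psi(x)=O(x^{\rho-1})$.

*Step 1: the curves $K_1$ agree.* Let $d(w)=\Pr\{M_b^1>w\}-\Pr\{M_b^2>w\}$. Integrating (7) in $x$ shows that $\int_0^\infty\psi(x+w)d(w)\,dw$ does not depend on $x$.

For $k\ge2$, choose $x_k\ge k$ at which $\psi(x)/x^{\rho-1}$ is at least $1-1/k$ times its supremum over $[k,\infty)$. Then
$$1\le\frac{\psi(x_k+w)}{\psi(x_k)}\le\frac{(1+w/x_k)^{\rho-1}}{1-1/k}.$$
Divide the constant integral by $\psi(x_k)$, which tends to infinity. Dominated convergence gives $\int d(w)\,dw=0$, that is, $EM_b^1=EM_b^2$. Hence the two models have the same $\Phi_1$.

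By Theorems 1(a) and 2, we are done if both third moments are finite, or if $L$ has no zero with $\operatorname{Re}s>1$. It remains to treat the case where $\rho=2$ and $\psi$ is not affine. Let $u=\varphi_1-\varphi_2$. By Lemma 3(a), $u(s)=o(s^2)$, so the demands share their first two moments.

*Step 2: the measures $\Phi_0$ have nearly equal tails.* Since $\psi$ is not affine, there is a smooth $\eta$, with compact support in $(0,\infty)$, such that $\int\eta''\psi\ne0$. Put
$$\chi(w)=\int\eta(x)\psi(x+w)\,dx.$$
Then $\chi$, $\chi'$ and $\chi''$ are $O(1+w)$, and $\chi''(0)\ne0$. By (7), $E\chi''(M_b^1)=E\chi''(M_b^2)$.

In either model, the finite second moment gives $K_0(b)=O(b^{-2})$ and $K_1(b)=O(b^{-1})$ as $b\to\infty$. Also
$$\int(1+w)\,\Pi_b^{*k}(dw)=K_0^k+kK_0^{k-1}K_1.$$
Expanding the compound Poisson law therefore yields
$$E\chi''(M_b)=\chi''(0)[1-K_0(b)]+\int\chi''\,d\Pi_b+O(b^{-3}).\tag{8}$$

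Let $\chi_0(w)=\chi(w)-\chi(0)-\chi'(0)w$, so that $|\chi_0(w)|\le Cw$. Define
$$\Xi(b)=\frac12\int_{x>b}(x-b)^2\,\Phi_0(dx),\qquad\Theta(b)=\sum_n\frac{\alpha^n}{n^3}E\chi_0(S_n^+).$$
These functions have locally absolutely continuous derivatives, with $\Xi''=K_0$ and $\Theta''=\int\chi''d\Pi_b$ almost everywhere. Moreover, $\Xi(b)\to0$ and $|\Theta(b)|\le CK_1(b)=O(b^{-1})$.

By (8), the function $Z=\chi''(0)(\Xi_1-\Xi_2)-(\Theta_1-\Theta_2)$ satisfies $Z''=O(b^{-3})$. It also tends to zero at infinity, so $Z=O(b^{-1})$. Consequently
$$\Xi_1(b)-\Xi_2(b)=O(b^{-1}).$$

*Step 3: conclusion.* The two measures $\Phi_0$ have equal moments of orders $0$, $1$ and $2$. Apply (2) with $j=0$, and Taylor's formula with integral remainder for $e^{-sx}$. For $0<s\le1$,
$$\sum_n\alpha^nA_n(s)u(s/n)=-s^3\int_0^\infty e^{-sb}[\Xi_1(b)-\Xi_2(b)]\,db=O(s^3\log(2/s)).$$
By (3) and the bound $u(s)=O(s^2)$, it follows that $P_0u\in\mathcal E_{11/4}$.

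By Lemma 2(a), $P_0$ is invertible both on $\mathcal E_{11/4}$ and on the larger space $\mathcal E_2$, which contains $u$. Hence $u\in\mathcal E_{11/4}$. Since the measures $\Phi_1$ agree, Lemma 3(b) with $j=1$ gives $u=0$. ∎
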